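# Hybrid Federated Learning with Stored Embeddings: Faster Convergence and Optimal Device Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In e-health, patients are divided among hospitals, and each record is divided between a hospital and a wearable device. Yu et al. proposed Hybrid Stochastic Gradient Descent (HSGD) for this structure. For iid data, their theorem gives mean squared gradient $\epsilon^2$ after $O(\epsilon^{-4})$ global rounds, with no gain from more groups, devices or local steps. We prove a stronger theorem for a modified algorithm that uses the same communication schedule and lets hospitals store embeddings. It allows non-iid data and unbounded variance. With $K$ patients, initial gap $\Delta$, smoothness $\rho$ and device side smoothness $\rho_2\le\rho$, it needs $O(K+\sqrt{K\rho\rho_2}\,\Delta/\epsilon^2)$ device participations. The leading term is smaller than that of optimal finite-sum methods by the factor $\sqrt{\rho/\rho_2}$. For $K\gtrsim(\rho/\rho_2)^3$ and small $\epsilon$, we prove a lower bound that matches it up to a constant. The lower bound covers all randomized first-order protocols, however often they reuse embeddings.

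## I. Introduction

Electronic healthcare (e-health) stores medical data in places with very different resources. A hospital can compute cheaply on its own part of every record. Reaching the other part requires a wireless exchange with a battery-powered device. A training algorithm should therefore contact devices as rarely as possible.

Yu, Shen, Wang, Zhang and Zhao [1] introduced HSGD for this setting. Every $Q$ iterations, a fraction $\alpha$ of the devices exchange embeddings with their hospitals. Every $P=\Lambda Q$ iterations, a cloud server aggregates the models. For iid data with gradient variance $\delta^2$ and $\eta\le 1/(8P\rho)$, Theorem 1 of [1] bounds the mean squared gradient after $T=RP$ iterations by

$$\frac{4\Delta}{\eta T}+12P\rho\eta\delta^2+96Q^2\rho^2\eta^2\delta^2 .$$

With the best learning rate $\eta$, this reaches $\epsilon^2$ after

$$R=O\!\left(\frac{\rho\Delta}{\epsilon^2}+\frac{\rho\Delta\delta^2}{\epsilon^4}\right)\tag{1}$$

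global rounds.

Three difficulties arise in improving (1). First, local steps use stale embeddings, and the usual analysis shrinks the learning rate enough to cancel their benefit. Second, variance reduction needs order $\sqrt K\rho\Delta/\epsilon^2$ sample gradients, and this count is optimal [6]. Fewer device contacts are possible only if embeddings are reused. Third, a model that is trained for many steps on a stored subsample can overfit that subsample.

Our algorithm reuses a *complete* table of stale embeddings, which has no sampling error. It spends fresh embeddings only on correcting the staleness and updating the device model. Our contributions are the following.

- We develop Table-based HSGD (T-HSGD). Its round bound is never larger in order than (1), improves with $\alpha K$, $\Lambda$ and $Q$, and covers non-iid data (Theorem 1).
- We determine the optimal number of device participations for large $K$ and small $\epsilon$. It is governed by the geometric mean $\sqrt{\rho\rho_2}$ (Theorems 1 and 2).
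- We derive strategies for choosing the intervals. Under sparse participation, local steps give a linear speedup up to $Q\approx\sqrt{\rho/\rho_2}$, and no protocol can extend it further (Propositions 1 and 2).

Section II discusses earlier work, and Section III gives the model. Sections IV and V present the algorithm and the theorems. Section VI derives the strategies, and Section VII concludes. The theorems are proved in the appendices.

## II. Related Works

**Horizontal federated learning and variance reduction.** The recursive estimator of SARAH [2] underlies SPIDER [3] and PAGE [4], which use $O(K+\sqrt K\rho\Delta/\epsilon^2)$ gradients. Nested reference points appear in [5]. Peng, Tang and Jia [6] showed that this count is optimal even when every sample loss is smooth.

BVR-L-SGD [7] and CE-LSGD [8] correct one worker's trajectory by a global gradient estimate. On the hybrid schedule, with equal groups and one step per exchange, the bound of [7] has leading terms

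$$\frac{\Delta}{\epsilon^2}\left(\tau+\frac{\rho}{\Lambda}+\frac{\rho}{\sqrt{\alpha K_1\Lambda}}+\frac{\rho\min\{\sqrt K,\delta/\epsilon\}}{\alpha K\Lambda}\right).\tag{2}$$

Here $K_1$ is the group size and $\tau$ measures Hessian dissimilarity. This is the strongest earlier benchmark that we know. We borrow the recursion, the nesting and the single-worker correction. *These methods need a new participation for every sample gradient.*

**Vertical and hybrid federated learning.** Local steps with stale embeddings are analyzed in [9], [10], [11] and [1]. Valdeira et al. [11] note that their theory does not capture the speedup observed from such steps. VAFL [12] and CELU-VFL [13] already store embeddings. *We know of no result in this line that beats the variance-reduced participation count.*

**Lower bounds.** Gated chains, random rotations and soft normalization come from Carmon et al. [14]. Spreading a weak signal over all samples is the theme of [6]. Silencing the samples that an algorithm has used comes from adaptive data analysis [15], [16]. *The optimization bounds in [6] and [14], and the sample-reuse bound in [17], charge for each derivative evaluation.* Our lower bound leaves evaluations free and charges only for new embeddings.

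## III. Hybrid Federated Learning

### A. E-health System Model

There are $M$ hospital-patient groups. Group $m$ has $K_m$ patients, group 1 is a largest group, and $K=\sum_mK_m$. Each patient has one sample.

We write the model as $\theta=(u,v)$. The block $u$ contains the combined and hospital side models of [1], and $v$ is the device side model. The loss of patient $n$, including regularization, is $f_n(u,v)$. Each party's features enter it only through that party's embedding.

### B. Hybrid Federated Learning Framework

A *participation* of patient $n$ at $(u^0,v^0)$ is one exchange of intermediate results between the device and its hospital. Afterwards the hospital can differentiate $f_n(\cdot,v^0)$ at any $u$, and the device can differentiate $f_n(u^0,\cdot)$ at any $v$. We call either evaluation a *query*.

We use the budgets of HSGD, with each $\alpha K_m$ a positive integer.

- **Iteration.** Hospital $m$ makes at most $\alpha K_m$ queries in parallel, and so do its devices together.
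- **Exchange, every $Q$ iterations.** Group $m$ collects its devices' results and arranges at most $\alpha K_m$ participations.
- **Global aggregation, every $P=\Lambda Q$ iterations.** The groups communicate through the cloud. This ends a *round*.

A hospital may choose which devices to call, and it may keep the embeddings it receives.

### C. Problem Formulation

Let $F_m$ be the mean of $f_n$ over group $m$, and let $F$ be the mean over all patients. Starting from $\theta_0=0$, we seek $\hat\theta$ with $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon^2$. This is the criterion of [1], applied to a randomly selected iterate.

For the lower bound, a *protocol* chooses each participation, each query and its output from a random seed and all earlier replies. A query returns the value and the full gradient of $f_n$. Thus communication is free, but embeddings are used only to evaluate losses and gradients.

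## IV. Table-Based Hybrid Stochastic Gradient Descent Algorithm

For a power of two $q$, put $[t]_q=q\lfloor t/q\rfloor$. Let $\operatorname{pow}(x)$ be the least of $1,2,4,\dots$ that is at least $x$. Let $\chi$ be the largest power of two not exceeding $\rho/\rho_2$, and let $H$ be a power of two with $\tau H\le2\rho$. Section V defines these constants formally.

Group 1 maintains $\theta_t=(u_t,v_t)$. The device model is released only every $\chi$ steps, so gradients are estimated at

$$x_t=(u_t,\,v_{[t]_\chi}).$$

**Batches.** An estimator works on a population of $N$ patients, either group 1 or everyone. Place the patients, ordered by group, on the unit intervals of $[0,N)$. To draw a batch of size $b$, cut $[0,N)$ into $b$ equal parts and pick an independent uniform point in each. The batch mean of vectors $\varphi_n$ is unbiased, and its variance is at most

$$\frac1{bN}\sum_n\|\varphi_n-z\|^2\quad\text{for every fixed }z.\tag{3}$$

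Group $m$ receives at most $bK_m/N+2$ draws. All batches are independent.

**Recursions.** A recursion for maps $\varphi_n$ has a stride $h$, a period and a batch size, and it acts at multiples $t$ of $h$. If the period divides $t$, it restarts as in Table I. Otherwise it sets

$$Y_t=Y_{t-h}+\text{batch mean of }\big[\varphi_n(x_t)-\varphi_n(x_{t-h})\big].$$

**Estimators.** For an estimator with stride $h$, put

$$h'=\max\{h,\chi\},\quad p=\operatorname{pow}(\sqrt N),\quad q=\operatorname{pow}(\sqrt{N/\chi}),\quad W=\chi q,\quad o=\operatorname{pow}(\delta/\epsilon).$$

Both $p$ and $q$ divide $W$. The *table* holds all $N$ device embeddings at $\bar v=v_{[t]_W}$. It is refreshed whenever the estimator acts at a multiple of $W$.

*Table I. The three estimators. A restart estimates the population mean at $x_t$, except in the last row.*

| Estimator | $\varphi_n(u,v)$ | Stride | Period | Batch | Restart |
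|---|---|---|---|---|---|
| Table, row 1 | $\nabla_uf_n(u,\bar v)$ | $h$ | $p$ | $hp$ | exact |
| Table, row 2 | $\nabla_uf_n(u,v)-\nabla_uf_n(u,\bar v)$ | $h$ | $q$ | $hq$ | batch $q^2$ |
| Table, row 3 | $\nabla_vf_n(u,v)$ | $h'$ | $W$ | $h'q/\chi$ | exact |
| Plain | $\nabla_uf_n$; $\nabla_vf_n$ | $h$; $h'$ | $o$ | $ho$; $h'o$ | batch $o^2$ |
| Anchored | $\nabla_uf_n$; $\nabla_vf_n$ | $h$; $h'$ | $H$ | $hH$; $h'H$ | zero |

The $u$-part of the table estimator is the sum of rows 1 and 2. Row 1 needs no device. Row 2 has size at most $\rho_2\|v-\bar v\|$, so it can be restarted with a small batch.

**Algorithm 1 (T-HSGD).** Let $G$ be a table or plain estimator on all patients, with stride $H$. Let $L$ be any of the three estimators on group 1, with stride 1. For $t=0,\dots,S-1$:

1. If $\chi\mid t$, group 1 draws its batches for the coming $\chi$ steps, stopping at $S$, and fetches their embeddings.
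2. If $H\mid t$, the cloud broadcasts $x_t$ and the groups update $G$.
3. Group 1 updates $L$. With $Z_t=G_{[t]_H}+L_t-L_{[t]_H}$, taken blockwise, it sets
$$d_t=\big(Z^u_t,\ Z^v_{[t]_\chi}\big),\qquad\theta_{t+1}=\theta_t-\eta d_t .$$

The output $\hat\theta$ is $\theta_t$ for a uniformly random $t<S$.

One step may occupy several iterations of the schedule, and the analysis counts all waiting time. Only models, gradients and embeddings are transmitted.

## V. Convergence Analysis

All constants $c,C$, and those hidden in $O(\cdot)$, are universal.

**Assumption 1.** Each $\nabla f_n$ is $\rho$-Lipschitz and each $\nabla_vf_n$ is $\rho_2$-Lipschitz in $\theta$, where $0<\rho_2\le\rho$. Also $F(0)-\inf F\le\Delta$.

**Assumption 2.** The map $\nabla F_1-\nabla F$ is $\tau$-Lipschitz, with $\tau\le2\rho$. In each group and at every point, the mean of $\|\nabla f_n-\nabla F\|^2$ is at most $\delta^2\le\infty$.

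Assumption 2 is vacuous for $\tau=2\rho$ and $\delta=\infty$. The iid condition of [1] gives $\tau=0$. The constant $\rho_2$ already appears in Assumption 1 of [1], although the bound there does not use it.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon^2\le\rho\Delta$. Put $\rho_Q=\sqrt{\rho\rho_2}+\rho/Q$ and*

$$\Gamma(N)=\min\left\{N+\frac{\sqrt N\rho_Q\Delta}{\epsilon^2},\ \Big(1+\frac\delta\epsilon\Big)^2+\Big(1+\frac\delta\epsilon\Big)\frac{\rho\Delta}{\epsilon^2}\right\}.$$

*(a) With suitable parameters, T-HSGD achieves $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon^2$ in*

$$R=O\!\left(1+\Big(\tau+\frac{\rho_2}{\Lambda}+\frac\rho P\Big)\frac{\Delta}{\epsilon^2}+\frac{\Gamma(K)}{\alpha K\Lambda}+\min\left\{\frac{\Gamma(K_1)}{\alpha K_1\Lambda},\frac{\rho\Delta}{\sqrt{\alpha K_1\Lambda}\,\epsilon^2}\right\}\right)\tag{4}$$

*rounds.*

*(b) With two table estimators, it achieves this accuracy using*

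$$O\!\left(K+\frac{\sqrt{K\rho\rho_2}\,\Delta}{\epsilon^2}\right)\text{ participations and }\ O\!\left(K+\frac{\sqrt K\rho\Delta}{\epsilon^2}\right)\text{ queries.}$$

Every term of (4) is at most a constant times (1). Compared with (2), the term $\rho/\Lambda$ becomes $\rho_2/\Lambda+\rho/P$, and $\rho\sqrt K$ becomes $\rho_Q\sqrt K$. These two gains over (2) are large when $Q$ and $\rho/\rho_2$ are large.

The hospital side conditions in [1] concern mini-batch gradients, whereas ours concern single samples. If only the former are available, a mini-batch can play the part of a sample. The analysis of the plain and anchored estimators then gives (4) with the second branch of $\Gamma$, and with $\alpha K$ and $\alpha K_1$ replaced by 1. This still improves (1).

**Theorem 2.** *Let $K\ge C(\rho/\rho_2)^3$ and $0<\epsilon^2\le c\Delta\sqrt{\rho\rho_2/K}$. For every $J$ there is a dimension in which the following holds. For every randomized protocol with at most $J$ queries and at most*

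$$c\sqrt{K\rho\rho_2}\,\Delta/\epsilon^2$$

*participations, some losses satisfying Assumption 1 give $\mathbb E\|\nabla F(\hat\theta)\|^2>\epsilon^2$.*

In this range the term $K$ in Theorem 1(b) is dominated. The optimal number of participations is therefore $\Theta(\sqrt{K\rho\rho_2}\,\Delta/\epsilon^2)$. Appendices A and B prove the two theorems.

## VI. Adaptive Strategies for the Aggregation Intervals

### A. Adaptive Strategy 1 for the Ratio of the Intervals

**Proposition 1.** *If $\alpha\sqrt{K_1}\le1$, then (4) is at most*

$$O\!\left(1+\frac1{\alpha\Lambda}+\Big(\tau+\frac{\rho_Q}{\alpha\sqrt{K_1}\Lambda}\Big)\frac\Delta{\epsilon^2}\right).$$

*Proof.* Take the first branch of each minimum. Then use $K\ge K_1$ and $\rho_2/\Lambda+\rho/P\le\rho_Q/\Lambda$. ∎

All three experimental settings of [1] satisfy $\alpha\sqrt{K_1}\le1$.

*Adaptive strategy 1:* Increase $\Lambda=P/Q$ until $\rho_Q/(\alpha\sqrt{K_1}\Lambda)$ reaches $\tau$. Up to that point, the leading term of $R$ falls in proportion, and that of the exchange count $R\Lambda$ keeps its order.

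### B. Adaptive Strategy 2 for the Local Interval

**Proposition 2.** *Assume the conditions of Theorem 2 and $\alpha\sqrt K\Lambda\le\sqrt{\rho_2/\rho}$. Under Assumption 1 alone, for every $Q$, the optimal dimension-independent number of rounds is*

$$\Theta\!\left(\frac{(\sqrt{\rho\rho_2}+\rho/Q)\,\Delta}{\alpha\sqrt K\Lambda\,\epsilon^2}\right).$$

*Proof.* This quantity is at least $\rho\Delta/\epsilon^2$, and it has the order of $\Gamma(K)/(\alpha K\Lambda)$ for $\delta=\infty$. Hence it bounds (4).

Conversely, $R$ rounds contain at most $\alpha K\Lambda R$ participations, so Theorem 2 gives the first summand. For the second, take the instance of Theorem 2 with both constants equal to $\rho$, and put all its variables in the hospital block. Each query can be simulated with one participation. Thus $\Omega(\sqrt K\rho\Delta/\epsilon^2)$ queries are needed, which is the bound of [6]. Finally, $R$ rounds contain at most $2\alpha KPR$ queries. ∎

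*Adaptive strategy 2:* Take $Q=\lceil\sqrt{\rho/\rho_2}\,\rceil$. In this regime, smaller values lose a linear speedup, and larger values save at most a constant factor.

## VII. Conclusion

Stored embeddings let a hybrid system converge with fewer device participations than optimal finite-sum methods. The geometric mean $\sqrt{\rho\rho_2}$ gives the exact order of the resulting count.

The upper bound concerns a modified algorithm, and we report no experiments. The lower bound is a black-box result in very high dimension. We do not prove optimality for $K\ll(\rho/\rho_2)^3$, or for the other terms of (4).

## Appendix A

### A. Proof of Lemmas

Assumption 1 implies

$$\|\nabla f_n(u,v)-\nabla f_n(u,v')\|\le\rho_2\|v-v'\|.\tag{5}$$

For $C^2$ losses this follows from symmetry of the Hessian. The general case follows by mollification. Define

$$e_j=\mathbb E\|\theta_{j+1}-\theta_j\|^2,\qquad E_q(t)=\frac1q\sum_{j=[t]_q}^{t-1}e_j .$$

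**Lemma 1.** *For powers of two $h,q$:*

1. *$E_q([t]_h)\le E_q(t)$ and $\sum_{t<S}E_q(t)\le\sum_{j<S}e_j$.*
2. *If $[t]_q\le t'\le t$, then $\mathbb E\|\theta_{t'}-\theta_{[t]_q}\|^2\le q^2E_q(t)$.*
3. *If $h\mid t$ and $t>0$, then $\|\nabla f_n(x_t)-\nabla f_n(x_{t-h})\|\le2\rho\sum_{j=t-h}^{t-1}\|\theta_{j+1}-\theta_j\|$.*

*Proof.* If $h\ge q$, then $E_q([t]_h)=0$. Otherwise its sum is part of the sum in $E_q(t)$. Each $e_j$ occurs in $E_q(t)$ for at most $q$ values of $t$. This proves item 1. Item 2 is Cauchy–Schwarz.

Item 3 is immediate if $h\ge\chi$, or if the released device model does not change. In the remaining case, $h<\chi$ and $\chi\mid t$. The device part of $d_j$ is constant over the preceding $\chi$ steps, so the released model moves by at most $\chi\|\theta_t-\theta_{t-1}\|$. Apply (5) and $\rho_2\chi\le\rho$. ∎

**Lemma 2.** *Let $\mathcal Q$ consist of $\chi$, $H$ and the periods in use, so that $|\mathcal Q|\le8$. Then*

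$$\mathbb E\|d_t-\nabla F(\theta_t)\|^2\le C\rho^2\sum_{q\in\mathcal Q}E_q(t)+C\epsilon^2.\tag{6}$$

*Proof.* Consider a recursion with stride $h$, period $q$ and batch $b$, whose sample increments are at most $\beta\sum_{j=t-h}^{t-1}\|\theta_{j+1}-\theta_j\|$. Its maps $\varphi_n$ do not change within a period. Fetching a batch early does not affect the iterates, so the sampling errors are martingale differences. By (3), its mean squared error is at most the restart error plus

$$\beta^2\frac{hq}{b}E_q(t).$$

In row 3, $\beta=\rho_2$, and stride times period divided by batch is $\chi^2$. In all other rows that ratio is 1, and Lemma 1 gives $\beta\le3\rho$. The coefficient is therefore always at most $9\rho^2$.

Exact restarts have no error. Plain restarts have error at most $\delta^2/o^2\le\epsilon^2$. By (5) and Lemma 1, the restart error of row 2 is at most

$$\rho_2^2W^2E_W(t)/q^2\le\rho^2E_W(t).$$

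For the anchored estimator, the restart value cancels in $L_t-L_{[t]_H}$.

Consequently, each block of $Z_t$ that is used approximates

$$\nabla F(x_{[t]_H})+\nabla F_1(x_t)-\nabla F_1(x_{[t]_H})$$

within the right side of (6). This expression differs from $\nabla F(x_t)$ in mean square by at most

$$\tau^2\,\mathbb E\|x_t-x_{[t]_H}\|^2\le2\tau^2H^2E_H(t)\le8\rho^2E_H(t).$$

Here we applied Lemma 1 to each block. If $H<\chi$, the device blocks of these two points are equal.

Finally, $\nabla_uF(\theta_t)-\nabla_uF(x_t)$ and $\nabla_vF(\theta_t)-\nabla_vF(x_{[t]_\chi})$ both have norm at most $\rho_2\|\theta_t-\theta_{[t]_\chi}\|$. Their mean squares are at most $\rho^2E_\chi(t)$. Item 1 of Lemma 1 transfers all bounds at rounded times to time $t$. ∎

**Lemma 3.** *Over $S$ steps, an estimator uses $\Pi$ participations and $V$ queries, where:*

- *for the table estimator, $\Pi=O(N+S\sqrt{N/\chi})$ and $V=O(N+S\sqrt N)$;*
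- *for the plain estimator, $\Pi,V=O(o^2+So)$;*
- *for the anchored estimator, $\Pi,V=O(SH)$.*

*Algorithm 1 fits into*

$$O\!\left(1+\frac SH+\frac S{\chi\Lambda}+\frac SP+\frac{\Pi_G+V_G/Q}{\alpha K\Lambda}+\frac{\Pi_L+V_L/Q}{\alpha K_1\Lambda}\right)\tag{7}$$

*rounds.*

*Proof.* A recursion with stride $h$ and period $q$ has at most $S/h$ ordinary updates and $1+S/q$ restarts. This gives the plain and anchored counts.

Table refreshes and the restarts of row 3 cost $O(N+NS/W)$, and $W\ge\sqrt{N\chi}$. Row 1 costs $O(N+NS/p+Sp)$ queries and no participations. If $q=1$, row 2 vanishes identically and row 3 only restarts. Otherwise $q<2\sqrt{N/\chi}$, and the remaining work in rows 2 and 3 is $O(q^2+Sq)$. This gives the table counts.

There are at most $1+S/H$ updates of $G$. Each consists of $O(1)$ batches or full passes, which are spread proportionally over the groups up to two draws per batch. Broadcasting, collecting and rounding add $O(1)$ rounds per update.

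All participations for $L$ occur at multiples of $\chi$, when the required device models are known. Rounding adds $O(1)$ exchanges at each such time and $O(1)$ iterations per step. Dividing the work by the budgets and adding these overheads gives (7). ∎

### B. Proof of Theorem 1

Smoothness gives

$$F(\theta_{t+1})\le F(\theta_t)-\frac\eta2\|\nabla F(\theta_t)\|^2-\Big(\frac1{2\eta}-\frac\rho2\Big)\|\theta_{t+1}-\theta_t\|^2+\frac\eta2\|d_t-\nabla F(\theta_t)\|^2 .$$

Take expectations, sum, and apply Lemmas 1 and 2. For $\eta=c/\rho$, the total coefficient of $\sum_je_j$ is nonpositive. Hence

$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\frac{2\Delta}{\eta S}+C\epsilon^2 .$$

With $S=\lceil\rho\Delta/\epsilon^2\rceil$, this is $O(\epsilon^2)$. Running the algorithm with a constant fraction of $\epsilon$ gives the required accuracy.

Let $H$ be the largest power of two not exceeding $\min\{2\rho/\tau,\bar H\}$. Take $\bar H=\sqrt{\alpha K_1\Lambda}$ if $L$ is anchored, and $\bar H=S$ otherwise. Then $S/H\le S\tau/\rho+2S/\bar H$.

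Since $1/\chi\le2\rho_2/\rho$, the better of the table and plain estimators has $\Pi+V/Q=O(\Gamma(N))$. The anchored choice contributes $O(S/\sqrt{\alpha K_1\Lambda})$ to (7). Choosing the best estimators proves (a). The table counts in Lemma 3 prove (b). ∎

## Appendix B

Auxiliary symbols in this appendix are independent of those in Section IV. Let $D_0$ be a sufficiently large universal constant, and put

$$D=\max\{D_0,\lceil\rho/\rho_2\rceil\},\qquad b=K/D\ge D^2,\qquad\lambda=\frac1{100\sqrt b}.$$

Until the final scaling, constants $C$ do not depend on $D_0$. Fix a smooth nondecreasing $\psi$ that equals 0 on $(-\infty,1/4]$ and 1 on $[1/2,\infty)$.

We first construct a hospital problem on a tree. Descending one level uses up $\Omega(b)$ patients, who give no information at the nodes below. Reaching a leaf therefore needs $\Omega(K)$ distinct patients. We then chain copies of this problem through device variables, so that each copy needs new embeddings.

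### A. Construction of One Stage

A *node* is a sequence $\nu=(S_1,\dots,S_t)$, $0\le t\le D$, of disjoint subsets of $\{1,\dots,K\}$ with sizes in $[b/256,b/2]$. Its level is $t_\nu=t$, and $U_\nu=\bigcup_jS_j$. Thus $|U_\nu|\le K/2$. Nodes of level $D$ are leaves, and the others are inner nodes.

Every node carries a scalar $s$. An inner node also carries:

- a vector $y$ indexed by $\{0\}\cup U_\nu^c$;
- vectors $w,z$ indexed by $U_\nu^c$;
- a vector $a$ indexed by the sets $S$ for which $(\nu,S)$ is a node.

We omit the node subscript when it is clear, and write $|\cdot|$ for the standard Euclidean norm. Let $\mathbb X$ be the space of all these variables, with norm

$$\|x\|^2=\sum_\nu\big(s^2+|y|^2+\lambda^2|w|^2+|z|^2+\lambda^2|a|^2\big).$$

Gradients and projections refer to this norm. Let $\ell(x)=\sum_{\text{leaves}}s_\nu^2$.

Put $g_n=e_0+\sqrt b\,e_n$, where the $e_j$ are coordinate vectors. Let $\mathcal K_\nu$ be the convex cone given by

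$$s,w,z,a\ge0,\quad y\in\operatorname{cone}\{g_n:n\notin U_\nu\},\quad|y|,|w|,|z|,|a|\le s,\quad w_n\le\frac{4s}{\sqrt b},\quad z_n\le\frac{8s}{\sqrt b}.$$

On this cone, $\sum_{n\ge1}y_n=\sqrt b\,y_0$. The set $\mathcal C=\{x\in\prod_\nu\mathcal K_\nu:\sum_\nu s_\nu^2\le1\}$ is compact and convex, and it lies in the ball of radius $\sqrt5$.

With $\vartheta=\sqrt b\,z/8$, define a vector indexed like $a$ by

$$\Phi_S(z)=\prod_{n\in S}\sin\vartheta_n\prod_{n\in U_\nu^c\setminus S}\cos\vartheta_n .$$

On $\mathcal C$ define

$$\mathcal R(x)=s_{\rm root}+31\sum_\nu(t_\nu+1)s_\nu^2+\sum_{\nu\ \rm inner}\Big[\lambda\sqrt D\sum_{n\ge1}y_nw_n+w\cdot z+\lambda s\,a\cdot\Phi(z/s)+\sum_Sa_Ss_{(\nu,S)}\Big].$$

The term containing $\Phi$ is zero when $s=0$. With $L$ as in Lemma 4, define on all of $\mathbb X$

$$G(x)=\min_{x'\in\mathcal C}\{L\|x'-x\|^2-\mathcal R(x')\},\qquad p_n(x)=\big(1-\psi(\|x\|^2/36)\big)\sum_{\nu\text{ inner},\ n\notin U_\nu}s_\nu\,y_\nu\cdot g_n .$$

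Let $\bar p=K^{-1}\sum_np_n$. On $\mathcal C$,

$$\bar p=\sum_{\nu\ \rm inner}\beta_\nu s_\nu y_{\nu,0},\qquad\beta_\nu=\frac{K-|U_\nu|+b}{K}\in[1/2,2].\tag{8}$$

### B. Proof of Lemmas

**Lemma 4.** *For some $L$ with $\sqrt b\le L\le C\sqrt b$, the following hold.*

1. *The minimizer $\pi(x)$ defining $G$ is unique, and $\nabla G(x)=2L(x-\pi(x))$ is $6L$-Lipschitz.*
2. *$G(0)\le0$ and $G\ge-CD$.*
3. *The value and first two derivatives of $p_n$ are bounded by $C\sqrt b$. Those of $\bar p$ are bounded by $C$.*

*Proof.* The map $\Phi$ is a coordinate projection of the unit vector $\bigotimes_n(\cos\vartheta_n,\sin\vartheta_n)$. Differentiating different sets of factors once each gives orthonormal vectors. In a unit direction of $\vartheta$, the first and second derivatives thus have norms at most $1$ and $\sqrt3$. Therefore

$$|\Phi|\le1,\qquad\|\Phi'\|\le\sqrt b/8,\qquad\|\Phi''\|\le Cb.\tag{9}$$

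For $|z|\le s$ and $s>0$, the map $(s,z)\mapsto s\Phi(z/s)$ has first derivative $O(\sqrt b)$ and second derivative $O(b/s)$. Use $\lambda w$ and $\lambda a$ as orthonormal coordinates. Since $|\lambda a|\le\lambda s$, the term containing $\Phi$ has Hessian $O(\sqrt b)$. Its gradient extends continuously by zero to $s=0$.

The other terms of $\mathcal R$ have Hessians $O(D)$, $O(\sqrt D)$ and $O(1/\lambda)$. Each variable occurs in a bounded number of terms. Hence $\nabla\mathcal R$ is $L$-Lipschitz on $\mathcal C$ for some $L$ in the stated range.

The minimization is now strongly convex, and $\pi(x)$ is the fixed point of the $1/2$-contraction

$$x'\mapsto\operatorname{Proj}_{\mathcal C}\big(x+\nabla\mathcal R(x')/(2L)\big).\tag{10}$$

So $\pi$ is 2-Lipschitz, and Danskin's theorem gives item 1. Item 2 follows from $\mathcal R(0)=0$ and $\mathcal R\le CD$. Item 3 follows from the cutoff, $|g_n|^2=1+b$ and $|K^{-1}\sum_{n\notin U_\nu}g_n|^2\le2$. ∎

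For a set $I$ of patients, define a subspace $V_I\subset\mathbb X$ by two conditions.

- Nodes with $U_\nu\not\subset I$ vanish.
- At the other nodes, $y\in\operatorname{span}\{g_n:n\in I\setminus U_\nu\}$, the vectors $w,z$ are supported on $I$, and $a$ is supported on subsets of $I$.

Then $V_I\cap V_{I'}=V_{I\cap I'}$. A leaf has $|U_\nu|\ge K/256$, so

$$\ell=0\text{ on }V_I\quad\text{if }|I|<K/256.\tag{11}$$

**Lemma 5.** *We have $\nabla G(V_I)\subset V_I$, and $\nabla p_n(V_I)\subset V_I$ for $n\in I$.*

*Proof.* The claim for $p_n$ follows by differentiation. For $G$, fix $x\in V_I$. It suffices to show that (10) maps $\mathcal C\cap V_I$ into $V_I$.

Let $x'\in\mathcal C\cap V_I$ and $\hat x=x+\nabla\mathcal R(x')/(2L)$. At $x'$ we have $\Phi_S=0$ for $S\not\subset I$, and $\partial\Phi_S/\partial z_n=0$ for $S\subset I$, $n\notin I$. It follows that $\hat x$ vanishes on the nodes, and on the coordinates of $w,z,a$, that vanish in $V_I$. Setting these variables to zero preserves $\mathcal C$, so they also vanish in the projection of $\hat x$.

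At any other inner node, $\hat y=\sum_nc^0_ng_n+r$, where $c^0$ and $r$ are supported on $I$ and $r\ge0$. Write the $y$-part of the projection as $\sum_nc_ng_n$. If the projected $s$ is zero, then $c=0$. Otherwise let $\mu\ge0$ be the multiplier for $|y|\le s$, and put $\xi=(1+\mu)c-c^0$. The optimality conditions are

$$b\,\xi_n+\sum_j\xi_j\ge\sqrt b\,r_n\ge0,$$

with equality in the first inequality when $c_n>0$. Summing over $n$ gives $\sum_j\xi_j\ge0$. For $n\notin I$ with $c_n>0$, the left side would then be positive although $r_n=0$. Thus $c$ is supported on $I$. ∎

**Lemma 6.** *Let $0\le\gamma\le C$ and $\ell(x)\le1/2$. If $D_0$ is large enough, then*

$$\|\nabla G(x)-\nabla\bar p(x)-\gamma\nabla\ell(x)\|\ge5\cdot10^{-4}.$$

*Proof.* Suppose not. Then $\|\nabla G(x)\|\le C$, so $x^*=\pi(x)$ satisfies $\|x-x^*\|\le C/D_0$. In particular, $\ell(x^*)<0.9$.

The vector $\nabla G(x)+\nabla\mathcal R(x^*)$ is normal to $\mathcal C$ at $x^*$. Hence $\nabla(\mathcal R+\bar p+\gamma\ell)(x^*)$ is within $10^{-3}$ of the normal cone. The origin strictly satisfies $\sum s_\nu^2\le1$, so this constraint has a multiplier $\mu\ge0$, which is zero if the constraint is slack. We obtain numbers $\varepsilon_\nu\ge0$ with $\sum\varepsilon_\nu^2\le10^{-6}$ such that

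$$\partial_d\Big(\mathcal R+\bar p+\gamma\ell-\mu\sum s_\nu^2\Big)(x^*)\le\varepsilon_\nu\|d\|\tag{12}$$

for every feasible direction $d$ of $\mathcal K_\nu$. All variables below refer to $x^*$.

*Step 1: an inner node with $\varepsilon_\nu<s_\nu/100$ has $|a_\nu|=s_\nu$.* Divide the variables and (12) by $s_\nu$, so that $s=1$.

- **The vector $y$.** The point $y^\circ$ of the cone with equal coefficients and $y^\circ_0=0.9$ has $|y^\circ|^2\le0.81(1+2/D)\le1$. The direction $y^\circ-y$ and (8) give $\beta_\nu(0.9-y_0)-\lambda\sqrt D\le0.02$. Thus $y_0\ge3/4$.
- **The vector $w$.** Suppose $|w|<1$. Fewer than $b/16$ of its coordinates are at their upper bound, and $y$ sums to at most $\sqrt b/4$ on them. On the other coordinates, $y$ sums to at least $\sqrt b/2$, so it has norm at least $1/(2\sqrt D)$. Increase $w$ along the corresponding unit vector. This direction has $\|d\|=\lambda$ and derivative at least $\lambda/2$, contradicting (12).
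- **The vector $z$.** Suppose $|z|<1$. Fewer than $b/64$ of its coordinates are at their upper bound, and they carry at most $1/4$ of $|w|^2=1$. Increase $z$ along the normalized remainder of $w$. By (9), the derivative is at least $\sqrt3/2-1/800$, again a contradiction.
- **The vector $a$.** Now $|z|=1$ and $\vartheta_n\in[0,1]$. The number $\Phi_S^2$ is the probability of obtaining $S$ when each $n$ is included independently with probability $\sin^2\vartheta_n$. The mean size of this random set lies in $[b/128,b/64]$ and is at least its variance. Chebyshev's inequality gives $|\Phi(z)|^2\ge1-512/b\ge1/4$. If $|a|<1$, increase $a$ along $\Phi/|\Phi|\ge0$. This has $\|d\|=\lambda$ and derivative at least $\lambda/2$, a contradiction.

The inner nodes not covered by Step 1 have total mass $\sum s_\nu^2\le0.01$.

*Step 2: the mass lies on the leaves.* Put $\kappa_t=31(t+1)+\gamma\mathbf 1_{t=D}-\mu$. Let $a_\nu^{\rm in}$ be the coordinate of the parent's $a$ that points to $\nu$, with $a^{\rm in}_{\rm root}=1$. Increasing $s_\nu$ alone in (12), and using (9), gives

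$$(2\kappa_{t_\nu}-1)s_\nu+a^{\rm in}_\nu\le\varepsilon_\nu.\tag{13}$$

Next shrink all variables of an inner node proportionally. This direction has norm at most $3s_\nu$. The node's term in $\bar p$ and its first three bracketed terms in $\mathcal R$ are homogeneous of degree two, and they total at most $4s_\nu^2$. Hence

$$-2\kappa_{t_\nu}s_\nu\le8s_\nu+\Big(\sum_Ss_{(\nu,S)}^2\Big)^{1/2}+a^{\rm in}_\nu+3\varepsilon_\nu.\tag{14}$$

Let $j$ be the least level with $\kappa_j\ge1$, or $D+1$ if there is none. Applying (13) at the root shows that $j\ge1$. Thus $\mu>0$, and the total mass is 1.

By (13), the levels from $j$ onward have mass at most $10^{-6}$. On levels at most $j-2$ we have $\kappa_t\le-30$. The right side of (14) has $\ell_2$ norm over nodes at most $8+1+\sqrt2+0.003<12$, so these levels have mass at most $1/25$. Level $j-1$ therefore has mass at least $0.9$.

If $j\le D$, Step 1 gives $\sum_{t_\nu=j}(a_\nu^{\rm in})^2\ge0.89$, contradicting (13). So $j=D+1$ and $\ell(x^*)\ge0.9$, which is also a contradiction. ∎

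The last lemma prevents small perturbations of a query from revealing hidden directions.

**Lemma 7.** *Let $\nabla g$ be $B$-Lipschitz. Let $\mathcal V$ be a finite family of subspaces, closed under intersection, with $\nabla g(V)\subset V$ for all $V\in\mathcal V$. Then $g$ and $\nabla g$ can be approximated uniformly, to any accuracy, by a function $\tilde g$ and its gradient such that $\nabla\tilde g$ is $2B$-Lipschitz and, for some $r>0$,*

$$\tilde g(x)=\tilde g(\operatorname{Proj}_Vx)\quad\text{whenever }V\in\mathcal V,\ \operatorname{dist}(x,V)<r.\tag{15}$$

*Proof.* Process the subspaces in order of dimension. We keep all of them invariant under the gradient, and keep (15) for those already processed.

For the next subspace $V$, put $t(x)=\operatorname{dist}(x,V)$ and $\xi=g\circ\operatorname{Proj}_V-g$. Invariance gives $|\xi|\le Bt^2/2$ and $\|\nabla\xi\|\le Bt$. For small $r',\sigma>0$, let

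$$\beta=1-\psi\big(1+\sigma\ln(t/r')\big),\qquad g'=g+\beta\xi .$$

Here $\beta=1$ on and near $V$, and $\beta=0$ for $t\ge r'$. Also $\|\nabla\beta\|\le C\sigma/t$ and $\|\nabla^2\beta\|\le C\sigma/t^2$.

Almost everywhere, $\nabla^2g'$ is a convex combination of $\nabla^2g$ and $\nabla^2(g\circ\operatorname{Proj}_V)$, plus an error $O(\sigma B)$. The Lipschitz constant thus grows by a factor at most $1+C\sigma$. The changes in value and gradient are $O(Br')$. Property (15) now holds for $V$ with some positive radius.

If $V'\supset V$, then $V'$ remains invariant, because $\nabla g$, $\nabla\xi$ and $\nabla\beta$ lie in $V'$ at its points. For any other $V'\in\mathcal V$, the subspace $V\cap V'$ has already been processed. For small $r'$, a point $x$ within $r'$ of both $V$ and $V'$ lies in the neighborhood where (15) holds for $V\cap V'$. So does $\operatorname{Proj}_Vx$, and the two points have the same projection on $V\cap V'$. Hence $\xi(x)=0$. Thus $g'=g$ within distance $r'$ of $V'$, and both properties persist there.

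There are finitely many steps, so small enough $\sigma$ and $r'$ prove the lemma. ∎

### C. Proof of Theorem 2

Apply Lemma 7 with accuracy $10^{-4}$ to $G$ and the family of all $V_I$. Apply it likewise to each $p_n$ and the family $\{V_I:n\in I\}$. We keep the names $G,p_n,\bar p$, and take a common radius $r\le1/4$.

**The chain.** Choose a smooth nondecreasing $h$ with $h'=1$ on $[-1,1]$, $h'=0$ outside $[-2,2]$, and $\sup|\bar p|\le h\le C$. Define $k$ by $k(0)=0$ and $k'(t)=\psi(|t|)-\psi(t-D)$. For $x\in\mathbb X^N$ and $\omega\in\mathbb R^N$, let

$$f_n^\circ(x,\omega)=\sum_{i=1}^N\Big[G(x_i)-k(\omega_i)-\psi(\ell(x_{i-1}))\big(h(\omega_i)+\psi(\omega_i/D)\,p_n(x_i)\big)\Big],\tag{16}$$

where $\psi(\ell(x_0))$ means 1. Let $F^\circ$ be the mean over $n$.

Each block occurs in at most two summands, and $\psi\circ\ell$ has bounded first and second derivatives. By Lemma 4 and $\sqrt b\ge D$, the gradient $\nabla f_n^\circ$ is $C\sqrt b$-Lipschitz, and $\nabla_\omega f_n^\circ$ is $C\sqrt b/D$-Lipschitz. Also $F^\circ(0)-\inf F^\circ\le CDN$. We claim that

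$$\ell(x_N)<1/2\ \Longrightarrow\ \|\nabla F^\circ(x,\omega)\|\ge10^{-4}.\tag{17}$$

Take the first $i$ with $\ell(x_i)<1/2$, so that $\psi(\ell(x_{i-1}))=1$. If $\omega_i\le D$, then $h'(\omega_i)+k'(\omega_i)\ge1$, and $\partial_{\omega_i}F^\circ\le-1+C/D\le-1/2$. Otherwise

$$\nabla_{x_i}F^\circ=\nabla G(x_i)-\nabla\bar p(x_i)-\gamma\nabla\ell(x_i)$$

for some $0\le\gamma\le C$. Lemma 6 applies, and the approximations lose at most $2\cdot10^{-4}$. This proves (17).

**Hiding the coordinates.** Let $O:\mathbb X^N\to\mathbb R^d$ and $O':\mathbb R^N\to\mathbb R^d$ be independent uniformly random linear isometries. Put $\phi(u)=u/\sqrt{1+\|u\|^2/\varrho^2}$ and $\iota=10^{-5}$. Define

$$f_n(u,v)=f_n^\circ(x,\omega)+\frac{\iota}{2\varrho}\big(\|u\|^2+\|v\|^2\big),\qquad x=O^\top\phi(u),\quad\omega=O'^\top\phi(v).$$

These are split losses with identity embeddings and label $n$.

The vectors $\nabla_xf_n^\circ-2Lx$ and $\nabla_\omega f_n^\circ$ are bounded. Moreover, $\|\phi\|\le\varrho$, $\|\phi'\|\le1$ and $\|\phi''\|\le C/\varrho$. For large $\varrho$, the two Lipschitz bounds and the gap bound therefore persist up to universal factors.

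We next check that $\|\nabla F\|\ge\iota/2$ whenever $\ell(x_N)<1/2$. If $\|u\|,\|v\|\le\varrho$, the singular values of $\phi'$ are at least $2^{-3/2}$. Then (17) gives $\|\nabla F\|\ge2^{-3/2}10^{-4}-\sqrt2\,\iota\ge\iota$.

For the other case, (16) shows that $\langle x,\nabla_xF^\circ\rangle$ and $\langle\omega,\nabla_\omega F^\circ\rangle$ are at least $-B_*$, for a finite $B_*\ge0$ independent of $\varrho$. If $\|u\|>\varrho$, then

$$\langle u,\nabla_uF\rangle=\frac{\langle x,\nabla_xF^\circ\rangle}{1+\|u\|^2/\varrho^2}+\frac{\iota\|u\|^2}{\varrho}.$$

So $\|\nabla_uF\|\ge\iota-B_*/\varrho\ge\iota/2$ for large $\varrho$. The case $\|v\|>\varrho$ is the same.

**Progress of a protocol.** Let $K_0=\lfloor K/512\rfloor$, and suppose the protocol makes at most $NK_0$ participations. Divide them into consecutive stages of $K_0$. At any time, let $i$ be the current stage and $I$ the set of patients that have participated in it. Initially $(i,I)=(1,\emptyset)$. Define

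$$X=\mathbb X^{i-1}\times V_I\times V_\emptyset^{N-i},\qquad Y=\mathbb R^i\times\{0\}^{N-i}.$$

These subspaces increase with time.

Consider an idealized run in which queries are answered after three changes to (16):

- In summand $i$, the block $x_i$ is projected on $V_I$.
- In summand $i$, the function $p_n$ is deleted if $n\notin I$.
- Each summand $j>i$ is replaced by $G(\operatorname{Proj}_{V_\emptyset}x_j)$.

The replies then depend on the isometries only through $O|_X$ and $O'|_Y$. Each enlargement of $X$ and $Y$ is determined by the earlier history. By induction, given the seed and these restrictions, $O|_{X^\perp}$ is a uniformly random isometry into $(OX)^\perp$, and likewise for $O'$.

Put $d_0=N\dim\mathbb X$. The point chosen by the next participation, query or output satisfies

$$\mathbb E\operatorname{dist}^2\big((x,\omega),X\times Y\big)\le\frac{2\varrho^2d_0}{d-d_0}.$$

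There are at most $J+NK_0+1$ such points. For large $d$, Markov's inequality and a union bound show that all these distances are below $r$ with probability at least $1/2$.

On this event the idealized replies are the true ones, because the two functions agree near each queried point:

- For summands $j>i$, use (11), (15) and $k=0$ on $[-1/4,1/4]$.
- For $G(x_i)$, and for $p_n(x_i)$ with $n\in I$, use (15).
- If $n\notin I$, the query uses a participation from an earlier stage and keeps one of its blocks. If it keeps $v$, then $|\omega_i|<r$. If it keeps $u$, then $\ell(x_{i-1})<r^2$. In either case the factor multiplying $p_n(x_i)$ vanishes nearby.

The true and idealized runs therefore coincide on this event. By (11), their output has $\ell(x_N)<1/2$. Averaging over the isometries yields a fixed pair for which $\mathbb E\|\nabla F(\hat\theta)\|^2\ge\iota^2/8$.

**Scaling.** Replace $f_n$ by $\beta\sigma f_n(\cdot/\sigma)$, with $\beta=3\epsilon/\iota$ and $\sigma=C\beta\sqrt b/\rho$. The expected squared gradient of the output now exceeds $\epsilon^2$. The Lipschitz constants are at most $\rho$ and $\rho/D\le\rho_2$. The initial gap is at most $C\epsilon^2N\sqrt{KD}/\rho$. We may therefore take

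$$N=\left\lfloor\frac{\rho\Delta}{C\epsilon^2\sqrt{KD}}\right\rfloor .$$

Since $D\le(D_0+1)\rho/\rho_2$, the hypothesis on $\epsilon$ gives $N\ge1$. Consequently

$$NK_0\ge c\sqrt{K\rho\rho_2}\,\Delta/\epsilon^2 ,$$

which proves the theorem. ∎
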